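\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\qed}{\hfill$\square$}

\title{A Short Proof of Local Privacy Amplification\\ in Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Ye and Devadas showed that random aggregation weights reduce the local
privacy loss of decentralized ADMM and gradient descent. We prove their
theorem in a few lines from one fact: the absolute logarithmic slope of the
output density increases with the distance from its center. The argument
replaces their case analysis and determines exactly when their bound is
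strict. It also gives a closed-form bound on the average amplification that
implies theirs, and it repairs an error in the original derivation of that
bound. As a supplement, we prove their two high-dimensional utility bounds
with the projection onto the constraint set included.
\end{abstract}

\section{Introduction}
Agents that solve an optimization problem together reveal information through
the estimates they exchange. The usual protection is to add Laplace noise
\cite{DMNS} to each message, as has been done for gradient descent (GD)
\cite{HMV} and for the Alternating Direction Method of Multipliers (ADMM)
\cite{ZKL}. Xiao, Ye and Devadas \cite{XYD} proposed that each agent also
draw its aggregation weights at random. Their main privacy theorem
\cite[Theorem 2.2]{XYD} says that the loss then never exceeds the usual
Laplace bound, and is strictly smaller whenever a message lands in the range
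of its own random mean.

The first half of this statement is folklore, since adding independent
randomness is post-processing. The strict improvement is the content of the
theorem. The proof in \cite[Appendix C]{XYD} distinguishes three positions of
the message relative to two intervals and verifies four exponential
inequalities. Xiao and Devadas later studied random aggregation under the
name mixup \cite{XD}.\footnote{Our comparison of proofs is with \cite{XYD}.
Of \cite{XD} we have consulted only the abstract.} General results on
amplification by random post-processing appear in \cite{BBGG}.

\textbf{Problem Statement}: Each of $N$ agents holds a private differentiable
convex function $f_i$ of $\bm{x}\in\mathbb{R}^d$, and together they minimize
$\sum_i f_i$. As in the privacy analysis of \cite{XYD}, the communication
graph is complete. Agent $i$ broadcasts $\bm{x}^k_i$ in round $k$, and
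$\bm{x}^k_i[l]$ denotes its $l$th coordinate. The initial messages
$\bm{x}^0_i$ do not depend on the functions. The transcript $\bm{X}$ consists
of all messages of rounds $0,\dots,K$, and $\bm{X}^{<k}$ is the part before
round $k$.

\textbf{Differential Privacy}: Fix an agent $i$ and a class $\mathscr{F}_i$
of candidates that contains its true function $f_i$. The other agents'
functions are held fixed. Local differential privacy (LDP) is measured on the
observed transcript, in the ex-post sense of \cite{LNRWW}:
\begin{equation}\label{eps}
\boxed{\epsilon(\bm{X})=\sup_{f,\hat f\in\mathscr{F}_i}
\bigg|\log\frac{P(\bm{X}\mid f)}{P(\bm{X}\mid\hat f)}\bigg|}
\end{equation}
Here $P$ denotes a density. With equal prior weights, this is the posterior
ratio used in \cite{XYD}. The class has sensitivity $\B_q>0$ if
$\|\nabla f-\nabla\hat f\|_q\le\B_q$ for every pair
$f,\hat f\in\mathscr{F}_i$, at every point where a gradient may be
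evaluated.\footnote{The definition printed in \cite{XYD} omits the gradient
signs. The proofs there use it in the form given here.}

\textbf{Methodology Overview}: Given the past, one coordinate of a message is
a uniform variable plus Laplace noise. After centering and rescaling, its
density $p$ satisfies
\begin{equation}\label{p}
\boxed{p(z)=\frac1{4a}\int_{z-a}^{z+a}e^{-|r|}\,dr,\qquad
-p'(z)=\frac{e^{-|z-a|}-e^{-|z+a|}}{4a}}
\end{equation}
for some $a>0$. Changing the private function translates $p$, so the loss is
an integral of the slope $g=|p'|/p$. From (\ref{p}) one reads off that $g$
rises from $0$ to $1$ on $[0,a]$ and then stays at $1$. For plain Laplace
noise the slope is $1$ throughout, and the difference is the amplification.
The link between log-concavity and monotone likelihood ratios is classical;
see \cite{V,AD} for log-concave noise in differential privacy. We verify
directly the one instance that we need.

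\textbf{Contribution and organization}: No result of \cite{XYD} is used in
our proofs.
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{main} is \cite[Theorem 2.2]{XYD}, together with the
converse of its strictness claim. Its proof evaluates no integral. Theorem
\ref{avg} uses the same slope to strengthen the bound on the amplification
constant in \cite[Theorem 2.3]{XYD}. Both proofs need only one-variable
calculus.
\item Theorem \ref{dim} gives the bounds of \cite[Theorems 4.1 and 4.2]{XYD}
under the hypotheses that their proofs use. Here we do not claim a shorter
argument. The gain is that the constraint is enforced and that the factor $N$
improves to $\sqrt N$.
\end{enumerate}

\section{Random Aggregation and Privacy Analysis}
Both algorithms of \cite{XYD} have updates of the form
\begin{equation}\label{update}
\bm{x}^k_i=\bm{w}^k\bm{u}^k+(\bm{I}_d-\bm{w}^k)\bm{v}^k
-\alpha_k\nabla f_i(\bm{y}^k)+\bm{\Delta}^k_i ,
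\end{equation}
where $\bm{u}^k,\bm{v}^k,\bm{y}^k$ are determined by $\bm{X}^{<k}$. The
matrix $\bm{w}^k$ is diagonal with entries uniform on $(0,1)$, and the
coordinates of $\bm{\Delta}^k_i$ have density
$\frac{\beta_k}2e^{-\beta_k|r|}$. All of these draws are independent across
coordinates, agents and rounds.
\begin{itemize}
\item In ADMM \cite[Algorithm 1]{XYD}, $\alpha_k=D_i^{-1}$ is a constant,
$\bm{y}^k=\bm{x}^{k-1}_i$, and
\[
\bm{u}^k=\bm{x}^{k-1}_i+D_i^{-1}\bm{\lambda}^{k-1}_i,\qquad
\bm{v}^k=\frac1{N-1}\sum_{j\ne i}\bm{x}^{k-1}_j+D_i^{-1}\bm{\lambda}^{k-1}_i .
\]
The multiplier $\bm{\lambda}^{k-1}_i$ is a fixed linear combination of
earlier messages.
\item In GD \cite[Algorithm 2]{XYD}, $\alpha_k=\eta_k$ is the step size,
$\bm{y}^k=\frac1N\sum_j\bm{x}^{k-1}_j$, and $\bm{u}^k,\bm{v}^k$ are
$\bm{y}^k\pm\frac1N(\bm{x}^{k-1}_{j_1}-\bm{x}^{k-1}_{j_2})$, where $j_1,j_2$
index two messages farthest apart in $l_1$ norm.
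\end{itemize}
As the weight ranges over $(0,1)$, the $l$th coordinate of (\ref{update})
without noise ranges over an open interval $\tau^k_i[l]$ of length
$\omega=|\bm{u}^k[l]-\bm{v}^k[l]|$. The loss from this coordinate is
\[
\epsilon^k_l(\bm{X})=\sup_{f,\hat f\in\mathscr{F}_i}\bigg|\log
\frac{P(\bm{x}^k_i[l]\mid f,\bm{X}^{<k})}
{P(\bm{x}^k_i[l]\mid\hat f,\bm{X}^{<k})}\bigg| .
\]
If $\omega=0$, the coordinate is an ordinary Laplace mechanism, and the
triangle inequality gives $\epsilon^k_l(\bm{X})\le\alpha_k\beta_k\B_\infty$.
Statements about a single coordinate below assume $\omega>0$. The main theorem
is proved in Appendix \ref{app:main}.

\begin{thm}\label{main}
For both algorithms and every transcript,
$\epsilon(\bm{X})\le\sum_{k=1}^K\sum_{l=1}^d\epsilon^k_l(\bm{X})$, and
\begin{equation}\label{bound}
\epsilon^k_l(\bm{X})\le\max_{|t|\le\alpha_k\B_\infty}\left|\log
\frac{\int_{\tau^k_i[l]}e^{-\beta_k|\bm{x}^k_i[l]-x|}\,dx}
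{\int_{\tau^k_i[l]+t}e^{-\beta_k|\bm{x}^k_i[l]-x|}\,dx}\right|
\le\alpha_k\beta_k\B_\infty .
\end{equation}
The last inequality is strict if and only if
$\bm{x}^k_i[l]\in\tau^k_i[l]$.\footnote{A footnote to the theorem in
\cite{XYD} also quotes, without proof, an $(\epsilon,\delta)$ composition
formula from other work. We make no claim about that formula.}
\end{thm}

In particular, the interval must be open, because equality holds at its
endpoints. The proof lets both candidates vary, as the definition of
$\epsilon^k_l$ requires, whereas \cite[Appendix C]{XYD} fixes one of them to
be the true function.

The average gain is measured by
$\gamma^k_l=\E[\epsilon^k_l(\bm{X})\mid\bm{X}^{<k}]/(\alpha_k\beta_k\B_\infty)$,
with the message drawn under $f_i$. From now on, write
\[
a=\beta_k\omega/2,\qquad s=\alpha_k\beta_k\B_\infty .
\]

\begin{thm}\label{avg}
For every $\omega>0$,
\begin{equation}\label{new}
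\gamma^k_l\le\frac{1-e^{-a}}{a}+\frac{s-1+e^{-s}}{4a}.
\end{equation}
When $\omega>\alpha_k\B_\infty$, the right side is at most the bound
$s^{-1}\log Q$ of \cite[Theorem 2.3]{XYD}, where
\[
Q=e^s\bigg[1-2\int_0^{c}\!\!\int_0^\omega\Phi\,dy\,dx\bigg]
+2\int_0^{c}\!\!\int_{-\alpha_k\B_\infty}^{\omega-\alpha_k\B_\infty}\Phi\,dy\,dx,
\quad c=\frac{\omega-\alpha_k\B_\infty}2,\quad
\Phi=\frac{\beta_k}{2\omega}e^{-\beta_k|x-y|}.
\]
\end{thm}

The proof is in Appendix \ref{app:avg}. We also show there that the first
term of (\ref{new}) is the exact limit as $s\to0$ when the sensitivity is
attained. The derivation in \cite[Appendix D]{XYD} tries to bound the mean of
the middle term of (\ref{bound}) by $\log Q$, and we show that this
intermediate claim is false. The stated theorem survives because the
candidates' shifts fit in one interval of length $\alpha_k\B_\infty$, which
is fixed before the message is drawn.

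\section{Utility Loss under Constraints in High Dimension}
Private convex optimization over a Euclidean ball costs a power of $d$ in the
worst case \cite{BST}. This cost can be avoided for unconstrained generalized
linear models \cite{JT,SSTT}, and for constraint sets of small Gaussian width
\cite{TTZ}. Theorems 4.1 and 4.2 of \cite{XYD} assert bounds with at most
logarithmic dependence on $d$ for every closed convex constraint $\C$.

These statements need some interpretation. Their proofs
\cite[Appendices J and K]{XYD} run GD with weights $\frac12\bm{I}_d$, a
constant step and Gaussian noise. They also apply strong convexity and
smoothness to $f_i$, although Theorem 4.1 there attaches these properties to
the scalar loss. We follow the proofs on both points, and claim nothing here
for random weights. Those proofs omit the projection onto $\C$. Some
constraint is necessary, however, since no function is both Lipschitz and
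strongly convex on all of $\mathbb{R}^d$. We therefore start from a
data-independent $\bar{\bm{x}}^0\in\C$ and project the average:
\begin{equation}\label{gd}
\bm{x}^{k+1}_i=\bar{\bm{x}}^k-\frac1M\nabla f_i(\bar{\bm{x}}^k)+\bm{\Delta}^{k+1}_i,
\qquad
\bar{\bm{x}}^{k+1}=\Pi_\C\Big(\frac1N\sum_{i=1}^N\bm{x}^{k+1}_i\Big).
\end{equation}
The vectors $\bm{\Delta}^k_i$ are independent with law
$\mathscr{N}(\bm{0},\sigma^2\bm{I}_d)$. In this section,
$(\epsilon,\delta)$-LDP means that
$\Pr[\bm{X}\in S\mid f]\le e^\epsilon\Pr[\bm{X}\in S\mid\hat f]+\delta$ for
all events $S$, agents $i$ and $f,\hat f\in\mathscr{F}_i$.

\begin{thm}\label{dim}
Let $\C$ be nonempty, closed and convex, and let each $f_i$ be $m$-strongly
convex and $M$-smooth on $\C$, with $0<m\le M$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $f_i(\bm{x})=\frac1{b_i}\sum_{j=1}^{b_i}
\phi(\langle\bm{z}^i_j,\bm{x}\rangle,l^i_j)$, where $\|\bm{z}^i_j\|\le C_2$
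and $|\partial_1\phi|\le L$ at the arguments that occur for $\bm{x}\in\C$.
Put $W=C_2L$ and $\B=\B_2$.
\item $\norm{\nabla f_i}_1\le C_1$ on $\C$. Put $W=C_1\sqrt{2\log(2d)}$ and
$\B=\B_1$.
\end{enumerate}
For $\epsilon>0$ and $\delta\in(0,1)$, set
\[
\Lambda=\epsilon+\log\frac1\delta,\qquad
K=\bigg\lceil\frac Mm\log\Big(2+\frac{\sqrt NMW\epsilon}{m\B}\Big)\bigg\rceil,
\qquad\sigma=\frac{\B\sqrt{2K\Lambda}}{M\epsilon}.
\]
Then (\ref{gd}) is $(\epsilon,\delta)$-LDP, and
\[
\E\sum_{i=1}^Nf_i(\bar{\bm{x}}^K)-\min_{\C}\sum_{i=1}^Nf_i
\le\frac{\sqrt N\,W\B}{m\epsilon}\Big(2+(1+\log K)\sqrt{2K\Lambda}\Big).
\]
For $\epsilon=O(1)$, the regime of \cite{XYD}, this is
$\widetilde O\big(\sqrt{MN}\,W\B/(m^{3/2}\epsilon)\big)$.
\end{thm}

The proof is in Appendix \ref{app:dim}. It shows that the hypotheses force
$\C$ to have Gaussian width at most $W/m$. This explains why no separate
assumption on $\C$ is needed, and it places these bounds in the setting of
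Talwar, Thakurta and Zhang \cite{TTZ}. To reach the last iterate we use the
moving reference point of Zamani and Glineur \cite{ZG}, which Liu and Zhou
\cite{LZ} applied to stochastic methods. Our induction is a version of the
Moreau envelope argument of Condat and Richt\'arik \cite{CR}.

\section{Conclusion}
Random aggregation flattens the center of the Laplace density. The
monotonicity of the resulting logarithmic slope gives the privacy theorem of
\cite{XYD} and its equality case, and averaging the slope gives the
amplification constant. The high-dimensional bounds have a separate cause:
their hypotheses already make the constraint set narrow.

\begin{thebibliography}{99}\small
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating
noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{HMV} Z. Huang, S. Mitra and N. Vaidya. Differentially private
distributed optimization. ICDCN, 2015.
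\bibitem{ZKL} X. Zhang, M. M. Khalili and M. Liu. Improving the privacy and
accuracy of ADMM-based distributed algorithms. ICML, 2018.
\bibitem{XYD} H. Xiao, Y. Ye and S. Devadas. Local differential privacy in
decentralized optimization. arXiv:1902.06101, 2019.
\bibitem{XD} H. Xiao and S. Devadas. Towards understanding practical
randomness beyond noise: differential privacy and mixup. Cryptology ePrint
Archive, 2021/687.
\bibitem{BBGG} B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy
amplification by mixing and diffusion mechanisms. NeurIPS, 2019.
\bibitem{LNRWW} K. Ligett, S. Neel, A. Roth, B. Waggoner and Z. S. Wu.
Accuracy first: selecting a differential privacy level for
accuracy-constrained ERM. NeurIPS, 2017.
\bibitem{V} S. A. Vinterbo. Differential privacy for symmetric log-concave
mechanisms. arXiv:2202.11393, 2022.
\bibitem{AD} J. Awan and J. Dong. Log-concave and multivariate canonical
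noise distributions for differential privacy. arXiv:2206.04572, 2022.
\bibitem{BST} R. Bassily, A. Smith and A. Thakurta. Private empirical risk
minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{JT} P. Jain and A. Thakurta. (Near) dimension independent risk
bounds for differentially private learning. ICML, 2014.
\bibitem{SSTT} S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading curse
of dimensionality in unconstrained private GLMs via private gradient descent.
arXiv:2006.06783, 2020.
\bibitem{TTZ} K. Talwar, A. Thakurta and L. Zhang. Private empirical risk
minimization beyond the worst case: the effect of the constraint set
geometry. arXiv:1411.5417, 2014.
\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last
iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem{LZ} Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of
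stochastic gradient methods. arXiv:2312.08531, 2023.
\bibitem{CR} L. Condat and P. Richt\'arik. Exact last-iterate bounds and
optimal stepsizes for proximal stochastic gradient descent.
arXiv:2611.32428, 2026.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy:
simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{main}}\label{app:main}
By the chain rule and independence, $P(\bm{X}\mid f)$ is
$\prod_{k,l}P(\bm{x}^k_i[l]\mid f,\bm{X}^{<k})$ times factors that do not
involve $f$. Taking logarithms gives
$\epsilon(\bm{X})\le\sum_{k,l}\epsilon^k_l(\bm{X})$.

Fix $k$, $l$ and the past. Let $z$ be $\beta_k$ times the displacement of
$\bm{x}^k_i[l]$ from the midpoint of $\tau^k_i[l]$. By (\ref{update}), the
density of $z$ under a candidate $f$ is $p(z+t_f)$, with $p$ as in (\ref{p})
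and
\begin{equation}\label{shift}
t_f=\alpha_k\beta_k(\nabla f-\nabla f_i)(\bm{y}^k)[l],
\qquad t_{f_i}=0,\qquad|t_f-t_{\hat f}|\le s .
\end{equation}

The functions $p$ and $g=|p'|/p$ are even and continuous. By (\ref{p}), $-p'$
starts at $0$ and strictly increases on $[0,a]$. Hence $p$ decreases there
and $g$ strictly increases. On $[a,\infty)$, $p$ is a multiple of $e^{-z}$,
so $g=1$.

Now take $t,t'\in[-s,s]$ with $|t-t'|\le s$. Then
$|\log p(z+t)-\log p(z+t')|$ is the integral of $g$ between $|z+t|$ and
$|z+t'|$. This is an interval of length at most $s$ inside $[0,|z|+s]$. Since
$g$ is nonnegative and nondecreasing on $[0,\infty)$,
\begin{equation}\label{theta}
|\log p(z+t)-\log p(z+t')|\le\Theta(z):=\int_{|z|}^{|z|+s}g(r)\,dr\le s .
\end{equation}
By (\ref{shift}), this gives $\epsilon^k_l(\bm{X})\le\Theta(z)$. The first
inequality in (\ref{theta}) is an equality when $t'=0$ and $|z+t|=|z|+s$, so
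$\Theta(z)$ is exactly the middle term of (\ref{bound}). Finally, $g<1$
precisely on $(-a,a)$. Thus $\Theta(z)<s$ if and only if $|z|<a$, that is,
$\bm{x}^k_i[l]\in\tau^k_i[l]$. \qed

\section{Proof of Theorem \ref{avg}}\label{app:avg}
We keep the notation of Appendix \ref{app:main}. By (\ref{shift}), all the
shifts $t_f$ lie in a closed interval $J\ni0$ of length $s$ that depends only
on the past. Therefore $\epsilon^k_l(\bm{X})\le\int_Jg(z+t)\,dt$, and
\[
\gamma^k_l\le\frac1s\int_J\psi(t)\,dt,\qquad
\psi(t):=\int_{\mathbb{R}}g(z+t)\,p(z)\,dz .
\]
The function $\psi$ is even, and $\psi(0)=\int|p'|=2p(0)=(1-e^{-a})/a$. The
function $g$ is Lipschitz. Its derivative is odd, vanishes outside $[-a,a]$,
and is a probability density on $[0,a]$. So for $t\ge0$,
\[
\psi'(t)=\int_0^ag'(y)\,[p(y-t)-p(y+t)]\,dy
\le\sup_y\frac1{4a}\int_{y-t}^{y+t}e^{-|r-a|}\,dr=\frac{1-e^{-t}}{2a},
\]
where we dropped the negative term of $-p'$ in (\ref{p}). Put
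$h(t)=t-1+e^{-t}$. Then $\psi(t)\le\psi(0)+h(|t|)/(2a)$. By convexity
$h(|t|)\le|t|h(s)/s$ on $J$, and $\int_J|t|\,dt\le s^2/2$. This proves
(\ref{new}).

It remains to compare (\ref{new}) with $s^{-1}\log Q$ when $s<2a$. The
substitution $r=a-\beta_kx$ gives
\[
Q=e^s-2\int_{s/2}^a[e^sp(r)-p(r-s)]\,dr .
\]
Both $r$ and $r-s$ lie in $[-a,a]$, where $2a\,p(r)=1-e^{-a}\cosh r$. The
integrand is therefore $(e^s-1-e^{r-a}\sinh s)/(2a)$. Integrating, we find
$Q=1+(e^s-1)\mu$, where
\[
2a\mu=s+(1+e^{-s})(1-e^{s/2-a})
=2(1-e^{-a})+h(s)-\int_0^se^{-a}\sinh(t/2)\,dt .
\]
The first expression and $0\le1-e^{s/2-a}\le a-s/2$ show that $0\le\mu\le1$.
Hence $\log Q\ge\mu s$ by concavity of the logarithm. In the second
expression,
$e^{-a}\sinh(t/2)\le e^{-t/2}\sinh(t/2)=h'(t)/2$. Thus
$2a\mu\ge2(1-e^{-a})+h(s)/2$, which says that $\mu$ is at least the right
side of (\ref{new}). \qed

\medskip
\textbf{Sharpness}: Suppose that two candidates attain the endpoints of $J$,
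and let $s\to0$ with $a$ fixed. Since $\log p$ is continuously
differentiable, $\epsilon^k_l(\bm{X})/s\to g(z)$. Bounded convergence gives
$\gamma^k_l\to(1-e^{-a})/a$.

\textbf{The original derivation}: For a message near an end of the interval,
\cite[Appendix D]{XYD} takes the worst shift to be the one that moves the
center toward the message. By (\ref{theta}), it is the one that moves the
center away. The resulting claim $\E\Theta\le\log Q$ fails. To see this, let
$s=a\to0$. Uniformly for $|r|\le1$ we have $p(ar)\to\frac12$ and
$g(ar)\to|r|$, so
\[
1-\frac{\E\Theta}{s}\sim a\int_0^1\frac{(1-r)^2}2\,dr=\frac a6,
\qquad\text{whereas}\qquad
1-\frac{\log Q}s\sim1-\mu\sim\frac{3a}8 .
\]

\section{Proof of Theorem \ref{dim}}\label{app:dim}
We use two standard results.
\begin{itemize}
\item \emph{Gaussian composition} \cite{BS}. An adaptive sequence of $K$
queries, each of $l_2$ sensitivity at most $S$ and each answered with
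independent $\mathscr{N}(\bm{0},\sigma^2\bm{I}_d)$ noise, is
$(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private, where
$\rho=KS^2/(2\sigma^2)$.
\item \emph{The Sudakov--Fernique inequality} \cite[Theorem 7.2.11]{Ver}. If
centered Gaussian processes on a countable set satisfy
$\E(U_x-U_y)^2\le\E(V_x-V_y)^2$ for all $x,y$, then
$\E\sup_xU_x\le\E\sup_xV_x$.
\end{itemize}

\textbf{Privacy}: In both cases a message has $l_2$ sensitivity at most
$\B/M$, so $\rho=\epsilon^2/(4\Lambda)$. With $r=\epsilon/\Lambda\in(0,1)$,
the privacy parameter is $\epsilon(r/4+\sqrt{1-r})\le\epsilon$.

\textbf{Width of the constraint}: Let $\bm{\xi}$ be a standard Gaussian
vector. The quantity
$\sup_{\bm{x}\in\C}\langle\bm{\xi},\nabla f_1(\bm{x})\rangle$ is at most
$\frac L{b_1}\sum_j|\langle\bm{\xi},\bm{z}^1_j\rangle|$ in case (a), and at
most $C_1\norm{\bm{\xi}}_\infty$ in case (b). In either case its mean is at
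most $W$. Strong convexity gives
$m\norm{\bm{x}-\bm{y}}\le\norm{\nabla f_1(\bm{x})-\nabla f_1(\bm{y})}$ on
$\C$. Sudakov--Fernique, applied on a countable dense subset, yields
\begin{equation}\label{width}
\E\sup_{\bm{x}\in\C}\langle\bm{\xi},\bm{x}\rangle\le W/m .
\end{equation}
Also $\norm{\nabla f_1}\le W$ on $\C$, so $\C$ is compact with diameter at
most $2W/m$.

\textbf{One step}: Put $f=\frac1N\sum_if_i$ and $q=1-m/M$. A step of
(\ref{gd}) sends $\bm{x}\in\C$ to
$\bm{x}^+=\Pi_\C(\bm{x}-\nabla f(\bm{x})/M+\bar{\bm{\Delta}})$, where
$\bar{\bm{\Delta}}$ has the law of $\sigma\bm{\xi}/\sqrt N$. Fix
$\bm{y}\in\C$. Smoothness and strong convexity give the first inequality
below, and the optimality condition for the projection gives the second:
\begin{align*}
f(\bm{x}^+)-f(\bm{y})&\le\langle\nabla f(\bm{x}),\bm{x}^+-\bm{y}\rangle
+\tfrac M2\|\bm{x}^+-\bm{x}\|^2-\tfrac m2\norm{\bm{x}-\bm{y}}^2,\\
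\langle\nabla f(\bm{x}),\bm{x}^+-\bm{y}\rangle
&\le M\langle\bm{x}-\bm{x}^++\bar{\bm{\Delta}},\,\bm{x}^+-\bm{y}\rangle .
\end{align*}
Combine them using
$2\langle\bm{x}-\bm{x}^+,\bm{x}^+-\bm{y}\rangle
=\|\bm{x}-\bm{y}\|^2-\|\bm{x}^+-\bm{x}\|^2-\|\bm{x}^+-\bm{y}\|^2$,
and bound $\E\langle\bar{\bm{\Delta}},\bm{x}^+\rangle$ by (\ref{width}). This
gives
\begin{equation}\label{step}
\E\Big[f(\bm{x}^+)+\frac M2\|\bm{x}^+-\bm{y}\|^2\Big]
\le f(\bm{y})+\frac{qM}2\norm{\bm{x}-\bm{y}}^2+\nu,
\qquad\nu=\frac{M\sigma W}{m\sqrt N}.
\end{equation}

\textbf{The last iterate}: Let $\theta_1=1$ and
$\theta_{k+1}=q\theta_k/(1+q\theta_k)$, so that
$\theta_k\le\min\{q^{k-1},1/k\}$. We claim that for every starting point
$\bar{\bm{x}}^0\in\C$ and every $\bm{y}\in\C$,
\begin{equation}\label{last}
\E f(\bar{\bm{x}}^k)\le f(\bm{y})
+\frac{qM\theta_k}2\|\bar{\bm{x}}^0-\bm{y}\|^2+\nu\sum_{j=1}^k\theta_j .
\end{equation}
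For $k=1$ this follows from (\ref{step}). Assume it for $k$, and write
$\theta=\theta_{k+1}$. Condition on $\bar{\bm{x}}^1$, and apply (\ref{last})
to the remaining $k$ steps with the reference point
$(1-\theta)\bm{y}+\theta\bar{\bm{x}}^1\in\C$. By convexity of $f$ and
$q\theta_k(1-\theta)^2=\theta(1-\theta)\le\theta$,
\[
\E[f(\bar{\bm{x}}^{k+1})\mid\bar{\bm{x}}^1]\le(1-\theta)f(\bm{y})
+\theta\Big[f(\bar{\bm{x}}^1)+\frac M2\|\bar{\bm{x}}^1-\bm{y}\|^2\Big]
+\nu\sum_{j=1}^k\theta_j .
\]
Taking expectations and applying (\ref{step}) to the bracket proves
(\ref{last}) for $k+1$.

Finally, take $k=K$, let $\bm{y}$ minimize $f$ on $\C$, and multiply
(\ref{last}) by $N$. The expected utility loss is at most
\[
\frac{2NMW^2}{m^2}e^{-Km/M}+N\nu(1+\log K)
\le\frac{\sqrt N\,W\B}{m\epsilon}\Big(2+(1+\log K)\sqrt{2K\Lambda}\Big),
\]
by the choice of $K$ and $\sigma$. \qed

\end{document}
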